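# When Traffic Counts Alone Determine Optimal Tolls: A Classification of Networks Under Logit and Wardrop Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Congestion pricing charges travelers for the delay they impose on others, so it appears to require measurements of delay. Existing methods for learning optimal tolls use such measurements, and a known two-arc example shows that equilibrium flows cannot always replace them. This work determines exactly when they can. We allow arbitrary route sets, many origin-destination pairs, unknown nonparametric latency functions, and an unknown logit entropy parameter $\beta$. With exact flows and noisy latency readings, we prove that the minimax regret over $T$ iterations is $\Theta(1)$, $\Theta(\ln T)$ or $\Theta(\sqrt T)$, and we give the criterion that assigns each network its rate. Networks of the first type need no latency data: flows alone give regret $\Theta(1)$ if exact and $\Theta(\sqrt T)$ if noisy. On every other network, flows alone force linear regret. For acyclic networks with one origin and one destination, the criterion is combinatorial, and three disjoint routes suffice for the first type. Finally, for Wardrop equilibria on acyclic networks, we show that either polynomially many flow queries yield near-optimal tolls, or no number of them does.

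## I. Introduction

Self-interested travelers ignore the delay they cause to others, and tolls can correct this. The classical prescription charges $w_as_a'(w_a)$ on an arc with flow $w_a$ and latency function $s_a$. The flow is easy to count. The slope is much harder to obtain, since it must be expressed in money and must include every cost that travelers perceive. It is therefore natural to ask whether travelers' responses to tolls already reveal the right prices.

Earlier work suggests that they do not. Bhaskar et al. [1] use flow observations to enforce a prescribed flow, but do not find the optimal one. Barman, Bhaskar and Swamy [2] show that flow observations cannot determine optimal tolls in general, using two games on a pair of parallel arcs. Positive results accordingly assume cost information: the total latency in [2], [3], and each arc's latency in [4]. Building on [5], Chiu and Sastry [6] study the online problem under the logit Markovian traffic equilibrium, with exact flows and noisy latency readings. They obtain regret $O(\sqrt T\ln T)$ for latencies $\theta_aw_a$ on acyclic networks with one origin-destination pair. They give no lower bound, and leave multiple pairs and two-way roads open.

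This work shows that the obstruction in [2] is a property of particular networks, and identifies those networks. The response of flows to tolls determines the latency slopes up to a linear ambiguity. The optimal toll is unaffected by this ambiguity exactly when a *span condition* holds. An unknown $\beta$ creates a second ambiguity, because randomness in route choice can imitate congestion. We characterize that ambiguity as well.

Together, these results sort all networks into three types, and we find the minimax regret of each type under four kinds of feedback (Theorem 1). We then describe the types combinatorially for the networks of [6] (Theorem 2), and settle the query problem of [2] for every acyclic network (Theorem 3).

Several of our tools are borrowed. Averaging marginal-cost tolls is the trial-and-error scheme of [7], [8], and our analysis of it is a relative-smoothness argument [9]. Steering flows to a target follows [1], [3], and equilibrium sensitivity analysis goes back to [10]. The lower bounds adapt the uninformative-price construction of [11]. The fact that a weighted cycle space determines edge weights up to series classes is familiar from the Torelli theorem for graphs [12]. The identification criteria, the estimators built on them, and the classification are the contributions of this work.

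The entropy parameter has been estimated from counts when latencies are known [13], or are separately measured [6]. Here we separate it from unknown functions that are never measured. The proof uses difference operators from the theory of ridge functions [14].

Section II gives the model, Section III the algorithm, and Section IV the main theorems. Section V works through examples, and Section VI concludes. Proofs that are sketched in the text appear in full in the Appendix.

*Notation:* We write $u\circ v$ for the entrywise product, $e_a$ for a standard unit vector, and $\|\cdot\|$ for the Euclidean norm. For scalar functions $y_a$, we set $y(w)=(y_a(w_a))_a$. The symbols $\lesssim,\gtrsim,\asymp,\Theta$ hide positive constants that depend only on the network and the known bounds below.

## II. Preliminaries

### A. Setup

A *network* consists of a set $A$ of $m$ arcs and finitely many commodities. Commodity $k$ has demand $g_k>0$ and a nonempty route set $\mathcal R_k\subseteq\{0,1\}^A$. We normalize $\sum_kg_k=1$ and assume that every arc lies on a route. The network, including its demands, is known. The feasible flows form the polytope
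$$W=\sum_kg_k\operatorname{conv}\mathcal R_k .$$
Let $W^\circ$ be its relative interior, let $U=\operatorname{span}(W-W)$, and let $P$ be the orthogonal projection onto $U$. We assume $U\ne\{0\}$. Gradients and Hessians on $W$ are taken within $U$.

The network is *graded* if $U^\perp$ contains a strictly positive vector. Every acyclic road network is graded: take the increments of a topological numbering of its nodes.

**Assumption 1 (Parameter Bounds).** There are known constants $M\ge1$ and $0<\beta_-\le\beta_+<\infty$ such that $\beta\in[\beta_-,\beta_+]$, and each latency function $s_a\in C^2[0,1]$ satisfies
$$0\le s_a(0)\le M,\qquad 1/M\le s_a'\le M,\qquad 0\le s_a''\le M .$$

We call $(s,\beta)$ an *instance*, write $\alpha=1/\beta$, and say that $\beta$ is *unknown* if $\beta_-<\beta_+$.

Let $\chi(w)$ be the minimum of $\sum_{k,r}f_{k,r}\ln(f_{k,r}/g_k)$ over the feasible route flows $f$ that produce $w$. It is the convex conjugate of $c\mapsto\sum_kg_k\ln\sum_{r\in\mathcal R_k}e^{\langle c,r\rangle}$. By Legendre duality [15, Thm. 26.5], $\nabla\chi$ is a real-analytic bijection from $W^\circ$ to $U$, and $\nabla^2\chi$ is positive definite. The gradient vanishes at the flow $w^0$ in which each commodity splits uniformly over its routes.

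Under a toll vector $p$, route $r$ is chosen with probability proportional to $e^{-\beta\langle r,s(w)+p\rangle}$. The equilibrium $w(p)$ minimizes $F+\langle p,\cdot\rangle$ over $W$, where
$$F(w)=\sum_a\int_0^{w_a}s_a(x)\,dx+\alpha\chi(w).$$
It is the unique point of $W^\circ$ satisfying
$$\nabla F(w(p))=-Pp. \tag{1}$$
On an acyclic graph with all paths allowed, this is the logit Markovian traffic equilibrium [16], [17]. Setting $\alpha=0$ gives the Wardrop equilibrium, for which (1) holds whenever $w(p)\in W^\circ$.

### B. Socially Optimal Tolls

As in [6], the social cost is
$$L(w)=\sum_aw_as_a(w_a)+\alpha\chi(w).$$
Let $w^\star$ be its minimizer, and let $\tau(w)=w\circ s'(w)$ be the marginal-cost toll. Since $\nabla L=\nabla F+P\tau$, the toll $p^\star=\tau(w^\star)$ induces $w^\star$. The stage-wise regret of a toll is
$$\Gamma(p)=L(w(p))-L(w^\star).$$

### C. Online Learning Problem

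Fix a cap $\bar p\ge M+1$. At iteration $t$, the authority chooses $p^t\in Q=[0,\bar p]^A$. It observes $w(p^t)$, either exactly or with noise, and may also receive a noisy reading of $s(w(p^t))$. Noise terms are independent standard Gaussians, although our upper bounds use only zero means and bounded variances. The *minimax regret* is
$$R_T=\inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t=1}^T\Gamma(p^t).$$
The feedback in [6] is exact flows with noisy latencies. That paper collects a bounded number of readings per arc, which changes only constants.

**Proposition 1.** There are known compact convex sets $K_0\subset K\subset W^\circ$, and known constants $\Lambda$ and $\rho\in(0,1]$, such that the following hold for every instance.

1. $K_0$ contains $w^0$ and all $w(p)$ with $p\in Q$. The set $K$ is a neighborhood of $K_0$ in $W^\circ$.
2. $\tau(K_0)\subseteq Q_0:=[\rho,M]^A$, and every toll within distance $\rho$ of $Q_0$ lies in $Q$.
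3. On $K$, the spectrum of $\nabla^2F$ lies in $[1/M,\Lambda]$. The map $w(\cdot)$ is $M$-Lipschitz, has uniformly bounded second derivatives on $Q$, and satisfies
$$Dw(p)=-\big(\nabla^2F(w(p))\big)^{-1}P. \tag{2}$$
4. For $p\in Q$,
$$\Gamma(p)\asymp\|w(p)-w^\star\|^2\asymp\|P(p-p^\star)\|^2. \tag{3}$$

*Proof.* Route costs are uniformly bounded for $p\in Q$, so every route has probability at least some $c>0$. Let $K_0$ consist of the flows obtained from such route probabilities, and let $K$ be a small closed neighborhood of it. Take $\rho=\min\{w_a:w\in K_0,\ a\in A\}/M$.

Both $F$ and $L$ are $(1/M)$-strongly convex. Their second derivatives, and the third derivatives of $F$, are uniformly bounded on $K$. The remaining claims follow from (1), the implicit function theorem, and $\nabla L(w^\star)=0$. ∎

## III. Main Algorithm

Section III-A recovers marginal-cost tolls from flows, up to a term involving $\beta$. Section III-B treats that term, and Section III-C assembles the algorithm.

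### A. Estimator for Marginal-Cost Tolls

For $d\in\mathbb R^A$, let $\mathcal Dd$ be the symmetric operator $u\mapsto P(d\circ u)$ on $U$. By (2), small toll changes reveal
$$\nabla^2F(w)=\mathcal Ds'(w)+\alpha\nabla^2\chi(w).$$
Even when $\beta$ is known, this determines the slopes only modulo $\ker\mathcal D$.

**Definition 1 (Span Condition).** The network satisfies the *span condition* if
$$w\circ u\in\operatorname{span}\{u'\circ u'':u',u''\in U\}\qquad\text{for all }w\in W,\ u\in U .$$
Equivalently, $\mathcal Dd=0$ implies $P(w\circ d)=0$ for all $w\in W$.

Because $W-W\subseteq U$, it suffices to check one $w$. Given a basis of $U$, the check is a rank computation.

Let $\mathcal D^+$ be the pseudoinverse of the linear map $\mathcal D$, and define
$$\mathcal E_w(X)=P(w\circ\mathcal D^+X),\qquad b(w)=\mathcal E_w\big(\nabla^2\chi(w)\big).$$
Both depend only on the network, and $b$ is analytic on $W^\circ$.

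**Lemma 1.** Under the span condition, $\mathcal E_w(\mathcal Dd)=P(w\circ d)$ for all $d$. Consequently,
$$P\tau(w)=\mathcal E_w\big(\nabla^2F(w)\big)-\alpha\,b(w). \tag{4}$$

*Proof.* The vector $\mathcal D^+\mathcal Dd-d$ lies in $\ker\mathcal D$, which gives the first claim. Taking $d=s'(w)$ gives (4). ∎

### B. Entropy Parameter Estimation

Unless $b\equiv0$, formula (4) requires $\alpha$. Call $\chi$ *separable* if $\nabla\chi(w)=Py(w)$ on $W^\circ$, where each $y_a$ is analytic on the range of $w_a$ over $W^\circ$. In that case a change in $\beta$ can be offset by a change in the latencies.

A *null design* is a finite list of pairs $(x_j,u_j)\in W^\circ\times U$ such that
$$\sum_{j:\ x_{j,a}=t}u_{j,a}=0\qquad\text{for every arc }a\text{ and every }t\in\mathbb R.$$
Its *value* is $V=\sum_j\langle u_j,\nabla\chi(x_j)\rangle$. All latency terms cancel in a null design, so
$$\sum_j\langle u_j,\nabla F(x_j)\rangle=\alpha V. \tag{5}$$
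By (1), the left side can be read from the tolls that induce the flows $x_j$. A design with $V\ne0$ therefore measures $\beta$.

**Lemma 2.** Suppose that $\chi$ is not separable. There are $h_0,q>0$ such that, for all $v\in K_0$ and $h\in(0,h_0]$, some null design with $O(1)$ pairs satisfies
$$x_j\in K,\qquad\|x_j-v\|\le h,\qquad\|u_j\|\le1,\qquad|V|\gtrsim h^q .$$

*Proof (Sketch).* If all null designs had value zero, linear duality would produce functions $y_a$, and difference operators would let us choose them analytic. Analyticity of $\chi$ then allows one design of nonzero value to be moved and shrunk. See Appendix A. ∎

**Definition 2 (Network Types).** A network is *confounded* if the span condition holds, $\beta$ is unknown, $\chi$ is separable, and $b\not\equiv0$. It has:

- **Type I** if the span condition holds and it is not confounded;
- **Type II** if it is confounded, and either $b(w^0)=0$ or it is not graded;
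- **Type III** otherwise.

### C. Algorithm Overview

**Lemma 3.** Let $p\in Q_0$ and $\delta\in(0,1]$. In each setting below, a procedure $\mathrm{Estimate}(p,\delta)$ plays a deterministic number $N(\delta)$ of tolls in $Q$. It incurs regret $\lesssim N(\delta)(\Gamma(p)+\delta^2)$ and returns $\hat\tau\in Q_0$ with
$$\mathbb E\|P(\hat\tau-\tau(w(p)))\|^2\lesssim\delta^2 .$$

- **(a)** Type I with exact flows: $N(\delta)\lesssim1+\ln(1/\delta)$.
- **(b)** Type II with exact flows and noisy latencies: $N(\delta)\asymp\delta^{-2}$.
- **(c)** Type I with noisy flows, or any type with flows and noisy latencies: $N(\delta)\asymp\delta^{-4}$.

*Proof (Sketch).* Finite differences estimate (2). When $\alpha$ is needed in (4), we obtain it from (5) or use latency readings. See Appendix B. ∎

Let $\kappa\in[1,1+M^2]$ be a known number with $s_a'(x)+xs_a''(x)\le\kappa s_a'(x)$ for all $a$ and $x$. The choice $\kappa=1+M^2$ always works. For polynomials with nonnegative coefficients, the inequality also holds with $\kappa$ equal to the degree.

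> **Algorithm 1: Tolling from Equilibrium Responses**
>
> **Data:** any $p_0\in Q_0$, and $\eta=1/(1+\kappa)$.
>
> **For** epochs $n=0,1,2,\dots$:
> 1. $\delta_n\gets(1-\eta/2)^{n/2}$.
> 2. $\hat\tau_n\gets\mathrm{Estimate}(p_n,\delta_n)$.
> 3. $p_{n+1}\gets(1-\eta)p_n+\eta\hat\tau_n$.

## IV. Regret Analysis

We first show that each epoch contracts a potential. Set $G_p=F+\langle p,\cdot\rangle$ and $\Phi(p)=G_p(w^\star)-G_p(w(p))\ge0$.

**Lemma 4.** Let $\alpha\ge0$, $p,e\in\mathbb R^A$, and $p'=(1-\eta)p+\eta(\tau(w(p))+e)$. Then
$$\Phi(p')+\frac\eta2\Gamma(p')\le(1-\eta)\Phi(p)+\frac{\eta M}2\|Pe\|^2 .$$

*Proof.* Write $w=w(p)$ and $w'=w(p')$. Let $S=F-\alpha\chi$ and $H=L-F$, so that $H$ has gradient $\tau$. Put
$$B=S(w')-S(w)-\langle s(w),w'-w\rangle .$$
Optimality of $w$ and convexity of $\chi$ give $G_p(w')-G_p(w)\ge B$. Since $0\preceq\nabla^2H\preceq\kappa\nabla^2S$,
$$\langle\tau(w),w^\star-w'\rangle\le H(w^\star)-H(w')+\kappa B .$$
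Evaluate $G_{p'}=(1-\eta)G_p+\eta G_{\tau(w)+e}$ at $w^\star$ and $w'$, and subtract:
$$\Phi(p')\le(1-\eta)(\Phi(p)-B)+\eta\big(-\Gamma(p')+\kappa B+\langle e,w^\star-w'\rangle\big).$$
The terms in $B$ cancel because $1-\eta=\eta\kappa$. Finally, $L$ is $(2/M)$-strongly convex, so $\|w'-w^\star\|^2\le M\Gamma(p')$. Hence $\langle e,w^\star-w'\rangle\le\frac M2\|Pe\|^2+\frac12\Gamma(p')$. ∎

**Theorem 1 (Classification).** For every network there is an $M_0$ such that, for $M\ge M_0$ and $T\ge2$, the minimax regret $R_T$ is as follows.

| Feedback | Type I | Type II | Type III |
|---|---|---|---|
| Exact flows, noisy latencies | $\Theta(1)$ | $\Theta(\ln T)$ | $\Theta(\sqrt T)$ |
| Exact flows only | $\Theta(1)$ | $\Theta(T)$ | $\Theta(T)$ |
| Noisy flows only | $\Theta(\sqrt T)$ | $\Theta(T)$ | $\Theta(T)$ |
| Noisy flows, noisy latencies | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |

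Algorithm 1 attains every sublinear upper bound, for all $M\ge1$ and without knowing $T$.

*Proof.* All $p_n$ lie in the convex set $Q_0$. Lemmas 3 and 4 give
$$\mathbb E\Phi(p_{n+1})\le(1-\eta)\mathbb E\Phi(p_n)+O(\delta_n^2).$$
Since $\delta_n^2=(1-\eta/2)^n$, induction yields $\mathbb E\Phi(p_n)\lesssim\delta_n^2$. Lemma 4 then gives $\mathbb E\Gamma(p_n)\lesssim\delta_n^2$. Epoch $n$ therefore has expected regret $\lesssim N(\delta_n)\delta_n^2$.

In setting (a), these terms are summable. In setting (b), each is $O(1)$, and $O(\ln T)$ epochs begin by time $T$. In setting (c), they grow geometrically as $\delta_n^{-2}$, and every epoch begun by time $T$ has $\delta_n^{-4}\lesssim T$. Their sum is then $O(\sqrt T)$. The bound $O(T)$ holds for any policy.

The lower bounds are proved in Appendix C. ∎

Next consider the networks of [6]: acyclic graphs with one origin $o$ and one destination $d$, in which all $o$–$d$ paths are routes. An *element* is an arc or an intermediate node, and each element lies on a route. An element is *variable* if some route avoids it. Two elements are *twins* if each route uses both or neither. They are *complementary* if each route uses exactly one.

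**Theorem 2 (One Origin and One Destination).** Such a network has Type III if either of the following holds, and Type I otherwise.

1. Two arcs are complementary.
2. $\beta$ is unknown, some node is complementary to an arc, and every variable node is a twin of an arc or complementary to one.

In particular, a network with three internally node-disjoint routes has Type I.

*Proof (Sketch).* Split each node into an edge. Menger's theorem supplies two cycles that overlap exactly in a given element, its twins and its complements. These cycles determine $\ker\mathcal D$, separability and $b$. See Appendix D. ∎

**Theorem 3 (Wardrop Equilibria).** Let $\alpha=0$, and let the network be graded. A query is any nonnegative toll $p$, and its answer is $w(p)$.

1. If the span condition holds, then for each $\varepsilon\in(0,1)$ an algorithm finds $p\ge0$ with $\Gamma(p)\le\varepsilon$. Its number of queries is at most
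$$\kappa\cdot\operatorname{poly}\Big(m,\ \ln\frac{M}{\varepsilon\min_kg_k}\Big).$$
2. Otherwise, two instances with positive, strictly increasing affine latencies answer all queries identically and have different optimal flows.

For an acyclic graph with one origin and one destination, the first case holds exactly when no two arcs are complementary.

*Proof (Sketch).* We use the update in Lemma 4, and estimate $\nabla^2F$ at a nearby interior flow reached by the ellipsoid method. See Appendix E. ∎

**Remark 1.** The constants in Theorem 1 are uniform over instances, but we do not claim that they are polynomial in $m$, as they are in the bound of [6]. Our lower bounds concern the class in Assumption 1, and do not apply to its subclass $s_a(x)=\theta_ax$. Theorem 3 covers the polynomial latencies of [2], with a query count polynomial in the input size.

## V. Examples

*Parallel arcs.* Two parallel arcs are complementary, which explains the example in [2]. With three or more arcs, the network has Type I. Put $J=Dw(p)$ and $c_a=1/(s_a'(w_a)+\alpha/w_a)$. By (2), $J=-\operatorname{diag}(c)+cc^\top/\sum_ac_a$. Thus, for distinct arcs $a,a',a''$,
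$$w_as_a'(w_a)+\alpha=\frac{w_a}{J_{aa'}J_{aa''}/J_{a'a''}-J_{aa}} .$$
The right side involves only flows and their responses to tolls. The unknown $\alpha$ is added equally to every route, so it has no effect.

*Braess network.* The two arcs leaving the origin are complementary, so the network has Type III.

*An obstruction caused by $\beta$.* Take one arc from $o$ to $d$, two from $o$ to a node $i$, and two from $i$ to $d$. No two arcs are complementary, but $i$ is complementary to the direct arc. The network has Type I if $\beta$ is known, and Type III if it is not.

*A Type II network.* Take three parallel arcs, each carrying captive demand $c\in(0,1/3)$, and let the remaining demand choose freely. Here $\mathcal D$ is injective and $\nabla\chi(w)=P(\ln(w_a-c))_a$. Hence $b(w)=P(w_a/(w_a-c))_a$, which vanishes only at $w^0$. With $\beta$ unknown, the network has Type II.

*Two-way roads.* Suppose the endpoints of every arc $a$ form an origin-destination pair, whose routes include $a$ and two arc-disjoint detours $r,r'$. Then $(e_a-r)\circ(e_a-r')=e_a$, so the span condition holds.

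## VI. Conclusion and Future Work

This work determines the networks on which responses to tolls reveal optimal tolls, for nonparametric latencies and an unknown entropy parameter. It also gives the order of the minimax regret on every network, with and without latency readings. Three questions remain open: the best dependence of the constants on network size, the effect of unknown origin-destination demands, and the effect of heterogeneous values of time.

## References

[1] U. Bhaskar, K. Ligett, L. J. Schulman and C. Swamy, "Achieving target equilibria in network routing games without knowing the latency functions," *FOCS*, 2014.

[2] S. Barman, U. Bhaskar and C. Swamy, "Computing optimal tolls in routing games without knowing the latency functions," arXiv:1505.04897.

[3] A. Roth, J. Ullman and Z. S. Wu, "Watch and learn: Optimizing from revealed preferences feedback," *STOC*, 2016.

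[4] Q. Cui, M. Fazel and S. S. Du, "Learning optimal tax design in nonatomic congestion games," arXiv:2402.07437.

[5] S. Gollapudi, K. Kollias, C. Maheshwari and M. Wu, "Online learning for traffic navigation in congested networks," *ALT*, 2023.

[6] C.-Y. Chiu and S. Sastry, "Parameter estimation in optimal tolling for traffic networks under the Markovian traffic equilibrium," arXiv:2409.19765.

[7] H. Yang, Q. Meng and D.-H. Lee, "Trial-and-error implementation of marginal-cost pricing on networks in the absence of demand functions," *Transportation Research B*, 2004.

[8] C.-Y. Chiu, C. Maheshwari, P.-Y. Su and S. Sastry, "Dynamic tolling in arc-based traffic assignment models," *Allerton*, 2023.

[9] H. Lu, R. M. Freund and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optimization*, 2018.

[10] R. L. Tobin and T. L. Friesz, "Sensitivity analysis for equilibrium network flow," *Transportation Science*, 1988.

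[11] J. Broder and P. Rusmevichientong, "Dynamic pricing under a general parametric choice model," *Operations Research*, 2012.

[12] L. Caporaso and F. Viviani, "Torelli theorem for graphs and tropical curves," *Duke Mathematical Journal*, 2010.

[13] H. Yang, Q. Meng and M. G. H. Bell, "Simultaneous estimation of the origin-destination matrices and travel-cost coefficient for congested networks in a stochastic user equilibrium," *Transportation Science*, 2001.

[14] P. Diaconis and M. Shahshahani, "On nonlinear functions of linear combinations," *SIAM J. Scientific and Statistical Computing*, 1984.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[16] T. Akamatsu, "Decomposition of path choice entropy in general transport networks," *Transportation Science*, 1997.

[17] J.-B. Baillon and R. Cominetti, "Markovian traffic equilibrium," *Mathematical Programming*, 2008.

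[18] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

## Appendix

### A. Proof of Lemma 2

**Claim 1.** If every null design has value zero, then $\chi$ is separable.

Consider the real vector space with basis symbols $[a,t]$, for $a\in A$ and $t\in\mathbb R$. Null designs are exactly the linear relations among the vectors $\sum_au_a[a,x_a]$. So the assignment $\sum_au_a[a,x_a]\mapsto\langle u,\nabla\chi(x)\rangle$ extends to a linear functional. Writing $y_a(t)$ for its value on $[a,t]$, we obtain
$$\sum_au_ay_a(x_a)=\partial_u\chi(x)\qquad(x\in W^\circ,\ u\in U). \tag{6}$$
It remains to replace the $y_a$ by analytic functions.

Let $A_0$ be a maximal set of arcs whose coordinates on $U$ are nonzero and pairwise nonproportional, and put $n=|A_0|$. If $u_{a'}=\lambda u_a$ on $U$, then $x_{a'}$ is an affine function of $x_a$ on $W$. The term for $a'$ can then be absorbed into the term for $a$. We may thus assume that $y_a=0$ outside $A_0$.

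Fix $a\in A_0$, and let $I_a$ be the open interval $\{x_a:x\in W^\circ\}$. Choose $u\in U$ with $u_a=1$. For each $j\in A_0\setminus\{a\}$, choose $u^j\in U$ with $u^j_a=1$ and $u^j_j=0$. Apply to (6) the forward differences in all the directions $tu^j$. Only the term for $a$ survives:
$$\Delta_t^{n-1}y_a(x_a)=\int_{[0,t]^{n-1}}\psi\Big(x+\sum_jt_ju^j\Big)\prod_jdt_j,\qquad\psi=\Big(\prod_j\partial_{u^j}\Big)\partial_u\chi .$$
Here $\Delta_t$ is the forward difference with step $t$.

Divide by $t^{n-1}$ and let $t\downarrow0$. This shows that $\psi(x)$ depends only on $x_a$. Hence $\psi(x)=f_a^{(n-1)}(x_a)$ for an analytic $f_a$ on $I_a$, and the integral equals $\Delta_t^{n-1}f_a(x_a)$.

Consequently, on each compact subinterval of $I_a$, we have $\Delta_t^{n-1}(y_a-f_a)=0$ for all small $t>0$. For large $N$, the function $y_a-f_a$ therefore agrees with a polynomial of degree less than $n-1$ on the points of $w^0_a+\mathbb Z/N!$ in that subinterval. (The polynomial is zero if $n=1$.) The grids are nested, so the polynomial depends on neither $N$ nor the subinterval. After adding it to $f_a$, we have $y_a=f_a$ on $I_a\cap(w^0_a+\mathbb Q)$.

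Set $f_a=0$ outside $A_0$. Then (6) holds with $f$ in place of $y$ whenever $x-w^0$ is rational. Such points are dense in $W^\circ$, because $U$ has a rational basis. By continuity, $\nabla\chi=Pf$. This proves Claim 1.

**Claim 2.** One null design $(x_j,u_j)$ of nonzero value yields the designs in the lemma.

Translating or dilating the points preserves the null property. So do scaling all the $u_j$ by a common factor and concatenating designs. Thus
$$\varphi(v,h)=\sum_j\big\langle u_j,\nabla\chi(v+h(x_j-x_1))\big\rangle$$
is the value of a null design. It is analytic on the convex, relatively open set where all its arguments lie in $W^\circ$. That set contains $W^\circ\times\{0\}$, and $\varphi(x_1,1)\ne0$. Hence $\varphi=h^i\Psi$ for some integer $i\ge0$ and some analytic $\Psi$ with $\Psi_0:=\Psi(\cdot,0)\not\equiv0$.

Fix coordinates on $U$. By analyticity, at every $v$ some derivative $\partial^\nu\Psi_0(v)$ is nonzero. By compactness, there is a finite set of multi-indices with $\max_\nu|\partial^\nu\Psi_0|\gtrsim1$ on $K_0$.

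The $\nu$-th forward difference of $\varphi(\cdot,h)$ at $v$, with step $h$, equals
$$h^{i+|\nu|}\big(\partial^\nu\Psi_0(v)+O(h)\big),$$
uniformly on $K_0$. It is the value of a null design with $O(1)$ pairs, bounded directions, and points within $O(h)$ of $v$. Choose the maximizing $\nu$, and rescale $h$ and the directions by constants. Taking $q=1+i+\max|\nu|$ and $h_0$ small proves the lemma. ∎

### B. Proof of Lemma 3

Write $w=w(p)$, and call an estimate *accurate* if its mean squared error is $\lesssim\delta^2$. Accuracy is preserved when we project onto a known compact convex set containing the true value, and then apply a function that is Lipschitz on that set. We use this rule for every product and inverse below.

It suffices to estimate $P\tau(w)$ accurately. We can then project onto $PQ_0$ and choose a preimage in $Q_0$.

*Finite differences.* Play $p$ and each $p+\rho\delta e_a$. Play each once if only exact data are used, and $\lceil\delta^{-4}\rceil$ times otherwise. The difference quotients have bias $O(\delta)$ by Proposition 1, and variance $O(\delta^2)$. We obtain accurate estimates of $w$ and $Dw(p)$. With latency readings, we also obtain one of the derivative of $p\mapsto s(w(p))$. By (3), any toll within $\rho\delta$ of $p$ has regret $\lesssim\Gamma(p)+\delta^2$.

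*Any type, with latency readings.* Arcs with $Pe_a=0$ do not affect $P\tau$. For the others, (2) gives $\partial w_a/\partial p_a\le-\|Pe_a\|^2/\Lambda$, and
$$\tau_a(w)=w_a\,\frac{\partial[s_a(w_a(p))]/\partial p_a}{\partial w_a/\partial p_a}.$$
This proves the second case of (c).

*Type I.* The operator $-Dw(p)|_U$ is symmetric with spectrum in $[1/\Lambda,M]$, and its inverse is $\nabla^2F(w)$. So we have accurate estimates of $\mathcal E_w(\nabla^2F(w))$ and $b(w)$. If $\beta$ is known or $b\equiv0$, formula (4) finishes the proof. Otherwise $\chi$ is not separable, and we estimate $\alpha$ from (5).

To measure $\nabla F(x)$, let $0<B\le\rho$, and suppose $x\in K$ satisfies $\|x-w\|\le B/\Lambda$. Then $\xi^\star=-\nabla F(x)-Pp$ has norm at most $B$, and $w(p+\xi^\star)=x$. Starting from $\xi_1=0$, play $p+\xi_t$, observe the flow $\hat w_t$, and set
$$\xi_{t+1}=\Pi_B\big(\xi_t+\gamma_tP(\hat w_t-x)\big).$$
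Here $\Pi_B$ projects onto the ball of radius $B$ in $U$, so all tolls played lie in $Q$.

For $\gamma_t\le1/M$, equation (2) shows that the noiseless update contracts by the factor $1-\gamma_t/\Lambda$. Thus $E_t=\mathbb E\|\xi_t-\xi^\star\|^2$ obeys
$$E_{t+1}\le(1-\gamma_t/\Lambda)^2E_t+m\gamma_t^2,$$
and the last term is absent for exact flows.

- **Exact flows.** Take $\gamma_t=1/M$, which gives geometric convergence. Let $h_1=\min\{h_0,\rho/(2\Lambda)\}$. Use Lemma 2 with $v=w$ and $h=h_1\delta$, and set $B=\rho\delta$. In $O(1+\ln(1/\delta))$ iterations, we measure every $\nabla F(x_j)$ to within $\delta^{q+1}$. Since $|V|\gtrsim\delta^q$, equation (5) gives $\alpha$ to within $O(\delta)$. This proves (a).

- **Noisy flows.** Take $\gamma_t=\Lambda/(t+t_0)$, where $t_0=\lceil\Lambda M\rceil$. Then $(t+t_0)^2E_{t+1}\le(t+t_0-1)^2E_t+m\Lambda^2$, so $E_t\lesssim1/t$. Let $v\in K_0$ be our accurate estimate of $w$, and use $h=h_1$ and $B=\rho$. With probability $1-O(\delta^2)$ we have $\|v-w\|\le h_1$, and hence $\|x_j-w\|\le\rho/\Lambda$ for all $j$. Run $\lceil\delta^{-2}\rceil$ steps for each $x_j$, and clip the resulting estimate of $\alpha$ to its known range. The estimate is accurate. These steps add regret $O(\delta^{-2})=O(N(\delta)\delta^2)$, which completes (c).

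*Type II.* Exact finite differences estimate $\mathcal E_w(\nabla^2F(w))$ in $m+1$ iterations. Next play $p$ for $\lceil\delta^{-2}\rceil$ iterations. The latency readings give an accurate estimate $\hat z$ of
$$-P(s(w)+p)=\alpha\nabla\chi(w).$$

We claim that $\|b(w)\|\lesssim\|\nabla\chi(w)\|$. If $b(w^0)=0$, then on $K_0$ we have $\|b(w)\|\lesssim\|w-w^0\|\lesssim\|\nabla\chi(w)\|$. If the network is not graded, then $s(w)+p$ lies in the compact set $[\rho,3M]^A$, which misses $U^\perp$. In that case $\|\nabla\chi(w)\|\gtrsim1$, and the claim again holds.

Therefore
$$b(w)\,\frac{\langle\hat z,\nabla\chi(w)\rangle}{\|\nabla\chi(w)\|^2},$$
read as zero when $\nabla\chi(w)=0$, is an accurate estimate of $\alpha b(w)$. Formula (4) proves (b). ∎

### C. Lower Bounds in Theorem 1

We start from $s_a(x)=c_a+x+x^2$, with constants $c_a\ge1$ that are bounded in terms of the network. Unless specified below, $c_a=1$. Take $M_0$ larger than $3$ and than this bound. If $\beta$ is unknown, choose it in the interior of its range. Let $w^\star$ be the optimum of this instance.

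Let $y_a\in C^\infty[0,1]$ and $\sigma\in\{0,1\}$, where $\sigma=1$ is allowed only when $\beta$ is unknown. For small $|\epsilon|$, the parameters $(s+\epsilon y,\ \alpha-\epsilon\sigma)$ define an admissible instance $I_\epsilon$. Subscripts $\epsilon$ refer to it.

**Lemma 5.** Suppose $Py(w^\star)=\sigma\nabla\chi(w^\star)$ and $z:=P(w^\star\circ y'(w^\star))\ne0$. Then, for all small $\epsilon,\epsilon'$ and all $p\in Q$,
$$\Gamma_\epsilon(p)+\Gamma_{\epsilon'}(p)\gtrsim(\epsilon-\epsilon')^2. \tag{7}$$

*Proof.* At $w^\star$ we have $\partial_\epsilon\nabla F_\epsilon=0$ and $\partial_\epsilon\nabla L_\epsilon=z$. By the implicit function theorem, $w^\star_\epsilon$ is smooth in $\epsilon$, with derivative $-(\nabla^2L)^{-1}z$ at zero. Hence $Pp^\star_\epsilon=-\nabla F_\epsilon(w^\star_\epsilon)$ has derivative $\nabla^2F(\nabla^2L)^{-1}z\ne0$ there. It follows that $\|P(p^\star_\epsilon-p^\star_{\epsilon'})\|\gtrsim|\epsilon-\epsilon'|$. Now apply (3). ∎

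Three families satisfy the hypotheses.

**Family 1 (any network).** Choose $a$ with $Pe_a\ne0$. Set $y_a(x)=x-w^\star_a$, set the other components to zero, and take $\sigma=0$. Then $z=w_a^\star Pe_a\ne0$.

**Family 2 (the span condition fails).** Choose $d\in\ker\mathcal D$ with $P(w\circ d)\ne0$. This vector is the same for all $w\in W$. Set $y_a(x)=d_a(x-w^\star_a)$ and $\sigma=0$. Then $z\ne0$, and $Py(w)=(\mathcal Dd)(w-w^\star)=0$ on $W$.

**Family 3 (confounded networks).** Take $\sigma=1$. Let each $y_a$ be smooth and agree, near the range of $w_a$ on $K_0$, with the function given by separability. Lemma 1 gives $z=b(w^\star)$, so we must arrange that $b(w^\star)\ne0$. A flow $w\in W^\circ$ is optimal exactly when
$$Pc=-P(2w+3w\circ w)-\alpha\nabla\chi(w).$$
The flows that are optimal for some $c\in(1,2)^A$ therefore form a nonempty open subset of $W^\circ$. The analytic function $b\not\equiv0$ is nonzero at one of them.

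For a confounded network of Type III, we choose more specifically. Such a network is graded and has $b(w^0)\ne0$. Take $\pi\in U^\perp$ with all entries at least $6$, and set $c=\pi-2w^0-3w^0\circ w^0$. Then $w^\star=w^0$. Since $Py(w^0)=\nabla\chi(w^0)=0$, we may subtract the constants $y_a(w^0_a)$. This gives $y(w^\star)=0$.

In Families 2 and 3, $\nabla F_\epsilon=\nabla F_0$ on $K_0$. All their members therefore have the same flow $w(p)$ for every $p\in Q$.

We now fix any policy. Suppose the laws of the history before iteration $t$ under $I_\epsilon$ and $I_{\epsilon'}$ have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Integrating (7) against the minimum of the two laws gives
$$\mathbb E_\epsilon\Gamma_\epsilon(p^t)+\mathbb E_{\epsilon'}\Gamma_{\epsilon'}(p^t)\gtrsim(\epsilon-\epsilon')^2. \tag{8}$$

*The bound $\Omega(1)$.* Apply (8) to Family 1 at $t=1$.

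*The bound $\Omega(T)$.* A network of Type II or III admits Family 2 or 3. Without latency readings, all members of the family generate the same history law. Sum (8) over $t$, with $\epsilon\ne\epsilon'$ fixed.

*The bound $\Omega(\sqrt T)$.* With noisy flows, use Family 1. With exact flows on a Type III network, use Family 2 or 3, in which flows carry no information. In each case $y(w^\star)=0$.

Equation (1) gives $w_0(p)=w_\epsilon\big(p-\epsilon y(w_0(p))\big)$ in Family 1. Hence $\|w_\epsilon(p)-w_0(p)\|\le M|\epsilon|\,\|y(w_0(p))\|$. In all three families, the observation means under $I_0$ and $I_\epsilon$ thus differ by
$$O\big(|\epsilon|\,\|y(w_0(p))\|\big)=O\big(|\epsilon|\,\|w_0(p)-w^\star\|\big).$$
By (3) and the chain rule for divergence, the divergence of the whole history is $\lesssim\epsilon^2R$, where $R$ is the expected regret under $I_0$.

Take $\epsilon=\epsilon_0T^{-1/4}$ for a small constant $\epsilon_0$. Either $R\ge\sqrt T$, or the divergence is at most $1/2$. In the latter case, summing (8) shows that one of the two instances has regret $\gtrsim\epsilon^2T\gtrsim\sqrt T$.

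*The bound $\Omega(\ln T)$.* Use Family 3. The divergence between $I_\epsilon$ and $I_{\epsilon'}$ before iteration $t$ is $\lesssim t(\epsilon-\epsilon')^2$. For a small constant $\epsilon_0$, inequality (8) therefore applies to every $\epsilon\in[0,\epsilon_0]$ with $\epsilon'=\epsilon+\epsilon_0/\sqrt t$. Integrating over $\epsilon$ gives
$$\int_0^{2\epsilon_0}\mathbb E_\epsilon\Gamma_\epsilon(p^t)\,d\epsilon\gtrsim\frac1t .$$
Summing over $t$ shows that some instance has regret $\gtrsim\ln T$. ∎

### D. Proof of Theorem 2

In an oriented multigraph, let $e$ be an edge on which some circulation is nonzero. Its *class* $C(e)$ consists of the edges $f$ for which either $u_f=u_e$ for all circulations $u$, or $u_f=-u_e$ for all circulations $u$.

**Lemma 6.** There are circulations $u,u'$ such that $u\circ u'$ is the indicator vector of $C(e)$.

*Proof.* Ignore orientations, delete $e$, and double the other edges of $C(e)$. Consider a cut separating the ends of $e$. It is not empty, since otherwise $u_e=0$ for all circulations. It is not a single edge $f$, since conservation across the cut would put $f$ in $C(e)$, and such edges were doubled.

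By Menger's theorem, two edge-disjoint paths join the ends of $e$. In the original graph, they give two cycles through $e$ that share no edge outside $C(e)$. Let $u,u'$ be their signed indicators, with $u_e=u'_e=1$. Then $u_fu'_f=1$ for every $f\in C(e)$, by the definition of the class. ∎

Split each intermediate node $i$ into an edge that carries its throughput $w_i$, and call the resulting graph $\hat G$. Its edges are the elements. The set $W$ consists of all nonnegative unit $o$–$d$ flows and contains a strictly positive one. So $U$ is identified with the circulation space of $\hat G$.

For a variable element $e$, the relation $u_f=\pm u_e$ on $U$ says that $r_f\mp r_e$ is constant over routes. Thus $C(e)$ consists of $e$, its twins and its complements. By the entropy decomposition of [16],
$$\chi(w)=\sum_aw_a\ln w_a-\sum_iw_i\ln w_i,\qquad\langle u,\nabla^2\chi\,u'\rangle=\sum_a\frac{u_au'_a}{w_a}-\sum_i\frac{u_iu'_i}{w_i}. \tag{9}$$

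**Claim 1.** The span condition holds if and only if no two arcs are complementary.

If $a$ and $a'$ are complementary, then $v=e_a-e_{a'}$ lies in $\ker\mathcal D$. However, $\langle w\circ v,u\rangle=w_au_a+(1-w_a)u_a=u_a$, which is not identically zero.

Conversely, suppose that no two arcs are complementary, and let $v\in\ker\mathcal D$. By Lemma 6, the entries of $v$ sum to zero over the arcs of each class. Those arcs are twins, so they share the value $w_au_a$. Arcs that are not variable have $u_a=0$. Hence $\langle w\circ v,u\rangle=0$.

This settles condition 1 of the theorem. Assume from now on that no two arcs are complementary.

**Claim 2.** $\chi$ is separable if and only if the class of every variable node contains an arc.

If each such class $C(i)$ contains an arc $a(i)$, then $w_i$ equals $w_{a(i)}$ or $1-w_{a(i)}$. Formula (9) then shows that $\chi$ is separable.

If some $C(i)$ contains no arc, take $u,u'$ from Lemma 6. Separability would give $\langle u,\nabla^2\chi\,u'\rangle=\sum_ay_a'(w_a)u_au_a'=0$. But (9) gives $-\sum_{j\in C(i)}1/w_j<0$.

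**Claim 3.** Suppose $\chi$ is separable, and let $Z$ be the set of nodes complementary to an arc. If $Z$ is empty, then $b\equiv0$. Otherwise $b$ vanishes nowhere.

Since no two arcs are complementary, a variable node $i$ is complementary to $a(i)$ exactly when $i\in Z$. Lemma 1 and (9) give
$$\langle b(w),u\rangle=\sum_au_a-\sum_{i\text{ variable}}\frac{w_{a(i)}u_{a(i)}}{w_i}.$$
The last summand is $u_i$ if $i\notin Z$, and $u_i-u_i/w_i$ if $i\in Z$. Grouping arcs by their tails shows that $\sum_au_a=\sum_iu_i$. Therefore
$$\langle b(w),u\rangle=\sum_{j\in Z}\frac{u_j}{w_j}. \tag{10}$$
This proves the claim when $Z$ is empty.

Otherwise, fix $i\in Z$ and add a return edge $f$ from $d$ to $o$. Routes closed by $f$ span the circulations of the enlarged graph. So every circulation satisfies $u_j+u_{a(j)}=u_f$ for all $j\in Z$.

Let $C$ be the class of $i$ in the enlarged graph. Evaluating on closed routes shows that $C$ contains only twins of $i$, and does not contain $f$. It contains no $a(j)$, since that arc would be complementary to $a(i)$.

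Take $u,u'$ from Lemma 6 for $C$. Since $u_fu'_f=0$, we may assume $u_f=0$, so that $u\in U$. For each $j\in Z$,
$$u_ju'_f=u_ju'_j-u_{a(j)}u'_{a(j)}=\mathbf 1\{j\in C\}.$$
By (10), $u'_f\langle b(w),u\rangle=\sum_{j\in Z\cap C}1/w_j>0$. This proves Claim 3.

By Claims 2 and 3, the network is confounded exactly when condition 2 holds. In that case $b(w^0)\ne0$ and the network is graded, so it has Type III. Otherwise it has Type I. Finally, two elements cannot meet three internally node-disjoint routes, so a network with such routes has no complementary pair. ∎

### E. Proof of Theorem 3

Fix a strictly positive $\pi\in U^\perp$. Adding a multiple of $\pi$ to a toll does not change the flow, so we may use tolls of either sign.

The space $U$ has a basis of at most $m$ route differences, each with entries in $\{0,\pm1\}$. Let each commodity give every route in these differences probability at least $1/(2m)$ per appearance, and call the resulting flow $x^0$. Then $x^0$ stays feasible when moved by up to $\min_kg_k/(2m)$ times each basis vector, simultaneously.

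Inverses and pseudoinverses of rational matrices have polynomial bit size [18, Ch. 3]. Hence $\|\mathcal D^+\|\le2^{\operatorname{poly}(m)}$, and $W$ contains a relative ball about $x^0$ whose radius satisfies
$$2^{-\operatorname{poly}(m)}\min_kg_k\le\varrho\le1 .$$

*Reaching a target flow.* Given $x\in W$ and $\zeta\in(0,1)$, we find $p$ with $\|w(p)-x\|\le\zeta$. Put $p_x=-Ps(x)$, so that $\|p_x\|\le2M\sqrt m$. For $p\in U$ and $w=w(p)$, the equilibrium inequality $\langle s(w)+p,x-w\rangle\ge0$ gives
$$\langle p_x-p,w-x\rangle\ge\langle s(w)-s(x),w-x\rangle\ge\|w-x\|^2/M .$$
If $\|w-x\|>\zeta$, the half-space $\{p':\langle p'-p,w-x\rangle\ge0\}$ therefore contains the ball of radius $\zeta/M$ about $p_x$.

Run the ellipsoid method in $U$ with these cuts, starting from the ball of radius $2M\sqrt m+1$. Each cut multiplies the volume by $e^{-\Omega(1/m)}$ [18, Ch. 13]. A suitable $p$ is thus found within $O(m^2\ln(2Mm/\zeta))$ queries.

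*Estimating the toll.* Given $w=w(p)$ and $h\in(0,1)$, set
$$v=(1-h)w+hx^0,\qquad t=h\varrho/2,\qquad\zeta=h^2\varrho/4 .$$
The relative ball of radius $h\varrho$ about $v$ lies in $W$. Reach the targets $v$ and $v+tu^j$, where $(u^j)$ is an orthonormal basis of $U$. The flows reached lie in $W^\circ$. By (1), their tolls reveal $Ps(x)$ at each target $x$ to within $M\zeta$.

Difference quotients then give each column of $\mathcal Ds'(v)$ with error at most $Mt/2+2M\zeta/t\le2Mh$. Symmetrize this estimate and apply $\mathcal E_v$. Since $\tau$ is $2M$-Lipschitz and $\|v-w\|\le h\sqrt m$, Lemma 1 shows that the result differs from $P\tau(w)$ by at most
$$\omega=2\sqrt m\,Mh\,(1+\|\mathcal D^+\|).$$

*Iterating.* Choose $h$ so that $M\omega^2/2=\eta\varepsilon/4$. Apply the update of Lemma 4 from $p_0=0$, for which $\Phi(p_0)\le2Mm$. Induction gives
$$\Gamma(p_n)\le\frac2\eta\Big(2Mm(1-\eta)^n+\frac{\eta\varepsilon}4\Big)\qquad(n\ge1).$$
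This is at most $\varepsilon$ after $O(\kappa\ln(2Mm/\varepsilon))$ epochs. Each epoch uses one query for $w(p_n)$ and at most $m+1$ ellipsoid runs, which proves part 1.

*Impossibility.* Suppose the span condition fails. Take $d\in\ker\mathcal D$ with $P(x^0\circ d)\ne0$, and scale $\pi$ so that its entries are at least $3$. For small $|\epsilon|$, the latencies
$$s_a^\epsilon(x)=\pi_a-2x^0_a+x+\epsilon d_a(x-x^0_a)$$
are positive, strictly increasing and affine. The gradient $\nabla F_\epsilon$ on $W$ does not depend on $\epsilon$, so neither does any equilibrium. However, $\nabla L_\epsilon(x^0)=\epsilon P(x^0\circ d)$. The interior flow $x^0$ is therefore optimal for $\epsilon=0$ and for no other small $\epsilon$. This proves part 2.

The last statement of the theorem is Claim 1 of Appendix D. ∎
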